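\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Addr}{\mathcal{A}}
\newcommand{\tyreal}{\mathtt{real}}
\newcommand{\inj}{\mathtt{inj}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{LazyHMC by Localization: Short Proofs of Smoothness and Stationarity
for Infinite Dimensional Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lazy Hamiltonian Monte Carlo, due to Cr\u{a}ciun, Ong, Schrijvers and Staton,
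rests on two theorems. The first says that every likelihood definable in a
higher-order calculus over an infinite dimensional seed space is piecewise
analytic under a cylindrical analytic partition (PACAP). The second says that
an acceptance ratio with finitely many factors gives a stationary kernel. This
paper gives a short, self-contained proof of each. For smoothness, we work with
germs at one seed, which removes the Kripke structure of the original proof
together with its restriction and gluing lemmas. For stationarity, we choose
one reference measure for each visited set, after which a single change of
variables suffices and one of the three original conditions is not needed.
\end{abstract}

\maketitle

\section{Introduction}

A lazy probabilistic program has access to infinitely many random numbers, of
which any one run reads finitely many. Cr\u{a}ciun, Ong, Schrijvers and
Staton~\cite{lazyhmc} showed how to run Hamiltonian Monte Carlo (HMC) on such
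programs. Their paper has two theorems. The \emph{smoothness theorem}
\cite[Thm.~1]{lazyhmc} states that definable likelihoods are PACAP, and so
supplies finitely supported gradients. The \emph{stationarity theorem}
\cite[Thm.~2]{lazyhmc} justifies a Metropolis--Hastings correction that
inspects only the visited sites. We reprove both in full.

\paragraph{The problem: branching at higher types.}
The harder proof is that of smoothness. A program may branch on its seed and
return a different \emph{function} in each branch, so an inductive proof has to
say what `piecewise' means at every type. Earlier work on this and similar
questions takes three routes.
\begin{itemize}
\item \emph{Relations indexed by domains:} The proof in~\cite{lazyhmc} uses a
Kripke logical relation over all countable disjoint unions of analytic
cylinders. It needs five auxiliary lemmas, two of which, restriction and
gluing, are further inductions over types. For finite dimensional inputs,
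$\omega$PAP spaces~\cite{huot} build these two properties into the semantics,
and Lucatelli Nunes and V\'ak\'ar~\cite{nunes} recover part of that theory with
logical relations over $\omega$-cpos and no sheaves.
\item \emph{Operational analysis:} Symbolic execution~\cite{mak} and
traces~\cite{mazza} describe a run by a computation without branches. This
requires a reduction semantics and results relating the two kinds of run.
\item \emph{Generic elements:} Continuity of functionals definable in
System~T can be proved by applying a second interpretation of the program to a
generic input~\cite{escardo,xu}. Branching is handled by a Kleisli extension,
which is again verified by induction over types.
\end{itemize}

\paragraph{Our solution: fix the seed first.}
Near a fixed seed, in a suitable sense of `near', a case expression takes just
one branch. If we identify functions that agree near that seed, there is
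nothing to restrict and nothing to glue, and an ordinary logical predicate
applies. The partition is assembled only once, at the very end, for the
real-valued function that we care about.

\paragraph{The proofs in a nutshell.}
\begin{enumerate}
\item \textbf{Smoothness} (\S\ref{sec:smooth}). List all first-order
expressions in the constants of the program, and group seeds by the branches
they take in the first $n$ of them. The resulting cells are nested analytic
cylinders. Every seed has a cell on which the program equals an expression, and
the first such cells form the required partition.
\item \textbf{Stationarity} (\S\ref{sec:stationary}). For a visited set $T$,
put Lebesgue measure on $T$ and the prior on all other sites. The proposal
preserves this measure, and the density of accepted moves with respect to it
is a minimum of two terms that the proposal exchanges.
\end{enumerate}
We use no result of~\cite{lazyhmc}, no normalization theorem and no general
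theorem about MCMC. Appendix~\ref{app:recursion}, on which neither proof
depends, adapts the first argument to general recursion.

\section{Overview of the Local Argument}
\label{sec:overview}

\subsection{Example: A Sum of Random Length}
Let $N(r)=\max(0,\lfloor r\rfloor)$ and
$f(y)=\sum_{i=1}^{N(y_0)}|y_i|$ for $y\in\RR^\NN$. Take a seed
$x=(2.5,\,1,\,-1,\dots)$. Among the seeds that take the same branch of
$N(y_0)$ as $x$, namely those with $2\le y_0<3$, the function $f$ is the
first-order expression $|y_1|+|y_2|$. Fixing also the branches of the two
absolute values turns it into the analytic function $y_1-y_2$. The first step
concerns only control flow, and becomes Lemma~\ref{lem:germ}. The second
concerns only first-order expressions, and becomes Lemma~\ref{lem:cells}.

\subsection{Towards a Partition}
It would not be enough to find, around each seed, some analytic cylinder on
which $f$ is analytic. Any function of $y_0$ alone, even a non-measurable one,
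is constant on the analytic cylinder $\{y\mid y_0=x_0\}$. We therefore fix a
\emph{countable} supply of cylinders in advance. We also make them nested, so
that disjointness will come from choosing the first one that works.

\section{Smoothness via Germs at a Single Seed}
\label{sec:smooth}

\subsection{PACAP Functions and the Core Calculus}
We recall the setting of \cite[\S3.1]{lazyhmc}. Fix a countable set $\Addr$ of
addresses. A \emph{seed} is a point of $\XX=\RR^\Addr$.

\begin{definition}
An \emph{analytic set} in $\RR^k$ has the form
$\{y\in V\mid h_1(y)\le0,\dots,h_r(y)\le0\}$, with $V$ open and each
$h_i\colon V\to\RR$ analytic. An \emph{analytic cylinder} is a set
$\{y\in\XX\mid y|_B\in P\}$, given with a finite support $B\subseteq\Addr$ and
an analytic set $P\subseteq\RR^B$. A function is \emph{analytic on} this
cylinder if it agrees there with $y\mapsto G(y|_B)$, for some $G$ analytic on
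an open set containing $P$. A function is \emph{PACAP} if its domain has a
countable partition into analytic cylinders, on each of which it is analytic.
\end{definition}

Similarly, $c\colon\RR^k\to\RR$ is \emph{PAP}~\cite{lee} if $\RR^k$ has a
countable partition into analytic sets
\[
P_j=\{y\in V_j\mid h_{j1}(y)\le0,\dots,h_{jr_j}(y)\le0\},
\]
its \emph{pieces}, such that $c$ agrees on $P_j$ with an analytic
$c_j\colon V_j\to\RR$.

The calculus is the simply typed lambda calculus with products and countable
sums:
\begin{align*}
\tau&::=\tyreal\mid 1\mid\tau\times\tau\mid\textstyle\sum_{i\in K}\tau_i
  \mid\tau\to\tau\qquad(K\text{ countable})\\
e&::=z\mid c\mid()\mid(e,e)\mid\pi_j\,e\mid\inj_i\,e\mid
  \mathtt{case}\ e\ \mathtt{of}\ (\inj_i\,z\Rightarrow e_i)_{i\in K}
  \mid\lambda z{:}\tau.\,e\mid e\,e.
\end{align*}
Types and terms are well-founded, countably branching trees. In particular, a
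term contains countably many constants. The typing rules are the usual ones,
and so is the interpretation $\sem-$ in sets, with $\sem\tyreal=\RR$, disjoint
unions for sums and full function spaces. A countable set $K$ is identified
with the type $\sum_{i\in K}1$, so $\sem{\Addr\to\tyreal}=\XX$.

Each constant comes with a fixed partition into pieces, and is of one of two
kinds:
\begin{itemize}
\item a PAP function $c:\tyreal^k\to\tyreal$, with literals as the case $k=0$;
\item a \emph{test} $c:\tyreal^k\to K$, where $K\subseteq\NN$, which is
constant on each piece. Examples are $<$ and the function $N$ above. Since
$K\subseteq\RR$, a test can also be read as a PAP function.
\end{itemize}
This includes the constants of \cite[\S3.1]{lazyhmc}, which have finitely many
pieces, and the comparison used in \cite[App.~B]{lazyhmc}.

\begin{theorem}[{\cite[Thm.~1]{lazyhmc}}]\label{thm:smooth}
For every closed term $e_0:(\Addr\to\tyreal)\to\tyreal$, the function
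$f=\sem{e_0}\colon\XX\to\RR$ is PACAP.
\end{theorem}

\subsection{Proof of the Smoothness Theorem}

\paragraph{Expressions and cells.}
An \emph{expression} is a finite first-order term built from the coordinates
$y_a$ ($a\in\Addr$), the literal $0$, and the constants of $e_0$, with tests
read as real-valued. It denotes a total function $\XX\to\RR$. There are
countably many expressions. List them as $t_1,t_2,\dots$, allowing repetitions,
so that each is preceded by its proper subexpressions.

If $t_i=c(u_1,\dots,u_k)$, the \emph{branch} of a seed $y$ at $t_i$ is the
index of the piece of $c$ that contains $(u_1(y),\dots,u_k(y))$. At a
coordinate, all seeds take the same branch. Define the \emph{cell}
\[
C_n(x)=\{y\in\XX\mid y\text{ and }x\text{ take the same branches at }
t_1,\dots,t_n\}.
\]
For each $n$ these cells form a countable partition of $\XX$, and
$C_{n+1}(x)\subseteq C_n(x)$.

\begin{lemma}[Cells]\label{lem:cells}
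$C_n(x)$ is an analytic cylinder on which $t_1,\dots,t_n$ are analytic.
\end{lemma}
\begin{proof}
We use induction on $n$, maintaining one finite $B$ and one open
$V\subseteq\RR^B$ on which the constraints and the analytic representatives of
$t_1,\dots,t_n$ are all defined. For $C_0(x)=\XX$ take $B=\emptyset$.

If $t_n=y_a$, the cell does not change. If $a\notin B$, add it to $B$ and
replace $V$ by $V\times\RR$.

If $t_n=c(u_1,\dots,u_k)$, let $j$ be the branch of $x$ at $t_n$, and let the
analytic map $G\colon V\to\RR^k$ represent $(u_1,\dots,u_k)$ on $C_{n-1}(x)$.
Then $C_n(x)=\{y\in C_{n-1}(x)\mid G(y|_B)\in P_j\}$. Shrink $V$ to the open
set $G^{-1}(V_j)$, add the constraints $h_{ji}\circ G\le0$, and represent $t_n$
by $c_j\circ G$.
\end{proof}

\begin{lemma}[Germs]\label{lem:germ}
For every seed $x$ there is an $n$ such that $f$ agrees on $C_n(x)$ with one of
$t_1,\dots,t_n$.
\end{lemma}
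\begin{proof}
Fix $x$. A \emph{germ} of type $\tau$ is a map $\XX\to\sem\tau$, with two maps
identified if they agree on some $C_n(x)$. Since these cells are nested, any
function of finitely many arguments acts on germs pointwise. This applies to
pairing, projection, injection, application, and the denotation $\sem e$ of a
term in a (finite) context. By recursion on types, call a germ $g$ \emph{tame}
as follows:
\begin{center}
\begin{tabular}{ll}
at $\tyreal$: & $g$ is the germ of an expression;\\
at $1$: & always;\\
at $\tau_1\times\tau_2$: & $\pi_1g$ and $\pi_2g$ are tame;\\
at $\sum_i\tau_i$: & $g=\inj_i\,g'$ for some $i$ and some tame $g'$;\\
at $\tau_1\to\tau_2$: & $g(g')$ is tame for every tame $g'$ of type $\tau_1$.
\end{tabular}
\end{center}
We claim that if $\Gamma\vdash e:\tau$ and $\gamma$ assigns tame germs to the
variables of $\Gamma$, then $\sem e(\gamma)$ is tame. The proof is by induction
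on the typing derivation. For variables, unit, pairs, projections, injections
and applications, the step is the corresponding clause of the definition. Three
cases remain.

\emph{Lambda.} For tame $g$, the germ
$\sem{\lambda z.\,e}(\gamma)(g)=\sem e(\gamma,g)$ is tame by the induction
hypothesis.

\emph{Case.} By the induction hypothesis, the germ of the scrutinee is
$\inj_i\,g$ for a single $i$ and a tame $g$. The germ of the case expression is
therefore $\sem{e_i}(\gamma,g)$, which is tame by the induction hypothesis for
$e_i$.

\emph{Constants.} A tame argument of $c$ is the germ of a tuple of expressions
$(u_1,\dots,u_k)$, and $c(u_1,\dots,u_k)$ is an expression $t_i$. This settles
the case of a real-valued constant. If $c$ is a test, then $t_i$ has a constant
value $j$ on $C_i(x)$, so the resulting germ is $\inj_j\,()$, which is tame.

This proves the claim. Next, the germ of $\id\colon\XX\to\XX$ is tame at
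$\Addr\to\tyreal$: a tame germ of type $\Addr$ is a constant address $a$, and
applying $\id$ to it gives the germ of $y_a$. Hence $\sem{e_0}(\id)$, which is
the germ of $f$, is tame. So $f=t_i$ on $C_m(x)$ for some $i$ and $m$, and we
take $n=\max(i,m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $n(x)$ be the least $n$ as in Lemma~\ref{lem:germ}, and put
$U_x=C_{n(x)}(x)$. If $y\in U_x$, then $C_m(y)=C_m(x)$ for all $m\le n(x)$, so
$n(y)=n(x)$ and $U_y=U_x$. The sets $U_x$ therefore partition $\XX$. There are
countably many of them, because there are countably many cells. By
Lemma~\ref{lem:cells}, each is an analytic cylinder on which $f$ is analytic.
\end{proof}

\paragraph{Note on the ingredients.}
The inductive step of Lemma~\ref{lem:cells} is the calculation by which PAP
functions compose~\cite{lee}. It is all that remains of the five auxiliary
lemmas of \cite[App.~A]{lazyhmc}. Tameness is a logical predicate in the style
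of Tait~\cite{tait}. Predicates on maps out of the input space, instantiated at
the identity, are the method of open logical relations~\cite{barthe}, also used
in~\cite{lazyhmc}; the identity plays the part of the generic element
of~\cite{coquand,escardo,xu}. Describing a program locally by a branch-free
computation is familiar from~\cite{mak,mazza}, and germs are standard in sheaf
theory. The saving comes from taking germs along one fixed sequence of
partitions, so that no partition or analytic set enters the induction on terms.

\section{Stationarity via One Reference Measure per Visited Set}
\label{sec:stationary}

\paragraph{The key insight.}
Suppose that an involution $J$ preserves a measure $m$ and the target has
density $w$ with respect to $m$. Accepted moves then have density
$\min\{w,w\circ J\}$, which is visibly symmetric. This is the classical
Metropolis argument; see \cite{tierney} and \cite[\S2 and Rem.~7]{andrieu}. In
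finite dimensional HMC, $m$ is Lebesgue measure. That choice is unavailable on
$\RR^\Addr$, but we are free to choose a different $m$ for each visited set.

\subsection{Recap of Framework A}

\paragraph{State space.}
The setting is that of \cite[\S4.4]{lazyhmc}. Let $\varphi_X,\varphi_Y$ be
probability densities on Borel sets $X,Y\subseteq\RR$, and let
$\mu_\XX,\mu_{\mathbb Y}$ be the corresponding product measures on positions
$\bq\in X^\Addr$ and momenta $\bp\in Y^\Addr$. The target $\nu$ is the
probability measure with density proportional to a measurable $l\ge0$ with
respect to $\mu_\XX$. The state space is
$\St=\{(\bq,\bp)\mid l(\bq)>0\}$. For a state $\bs=(\bq,\bp)$ we write
$\bs_a=(\bq_a,\bp_a)$, and $\rho(q,p)=\varphi_X(q)\varphi_Y(p)$ is the prior
density of one site. We extend $\rho$ and $l$ by zero and work inside
$(\RR^2)^\Addr$.

\paragraph{Involution conditions.}
We are given a measurable involution $I\colon\St\to\St$ and a measurable map
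$v$ from $\St$ to finite subsets of $\Addr$, the \emph{visited sites}. We are
also given Lebesgue-measure-preserving involutions $I'$ of $\RR^2$ and $I_T$ of
$(\RR^2)^T$, for each finite $T\subseteq\Addr$. In~\cite{lazyhmc}, $I_T$ may be
partial, that is, an involution of a measurable subset; we extend it by the
identity. Writing $\St_T=v^{-1}(T)$, the conditions of Framework~A are:
\begin{itemize}
\item[(A1)] Whether $\bs\in\St$ lies in $\St_T$ depends only on $\bs_T$.
\item[(A2)] On $\St_T$, the map $I$ acts as $I_T$ on the sites in $T$ and as
$I'$ on each other site.
\item[(A3)] $\rho\circ I'=\rho$.
\end{itemize}

\paragraph{Acceptance ratio.}
From a position $\bq$, the kernel $\kappa$ draws $\bp\sim\mu_{\mathbb Y}$ and
computes $\bs'=(\bq',\bp')=I(\bs)$, where $\bs=(\bq,\bp)$. It moves to $\bq'$
with probability $\tilde\alpha=\min\{1,\alpha\}$ and otherwise stays at $\bq$,
where
\begin{equation}\label{eq:alpha}
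\alpha(\bs)=\frac{l(\bq')}{l(\bq)}
\prod_{a\in v(\bs)}\frac{\rho(\bs'_a)}{\rho(\bs_a)}.
\end{equation}
Under the joint law $\zeta=\nu\times\mu_{\mathbb Y}$, almost surely
$\bs\in\St$ and $\rho(\bs_a)>0$ for all $a$, so $\alpha$ is defined almost
surely.

\begin{theorem}[{\cite[Thm.~2]{lazyhmc}, without (A1)}]\label{thm:stationary}
Under (A2) and (A3), the kernel $\kappa$ is reversible, and hence stationary,
with respect to $\nu$.
\end{theorem}

\subsection{Proof of the Stationarity Theorem}

\begin{proof}
Rescale $l$ to have integral $1$, which does not change $\alpha$. Fix a finite
$T\subseteq\Addr$. Let $m_T$ be the product of Lebesgue measure on the sites in
$T$ and the prior on all other sites. The density of $\zeta$ with respect to
$m_T$ is
\[
w_T(\bs)=l(\bq)\prod_{a\in T}\rho(\bs_a).
\]
Let $J_T$ be the involution of $(\RR^2)^\Addr$ that acts as $I_T$ on $T$ and as
$I'$ on each other site. It preserves $m_T$, because it does so on each factor:
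$I_T$ preserves Lebesgue measure, and $I'$ preserves the prior by (A3). By (A2)
we have $I=J_T$ on $\St_T$. Both maps are involutions, so $I=J_T$ on $I(\St_T)$
too.

Let $\bs\in\St_T\cup I(\St_T)$ and $\bs'=I(\bs)$. By (A3),
$\rho(\bs'_a)=\rho(\bs_a)$ for all $a\notin T$, and likewise for all
$a\notin v(\bs)$. So, $\zeta$-almost surely, the product in~\eqref{eq:alpha}
may be taken over $T$ instead of $v(\bs)$, which gives
$\alpha=(w_T\circ J_T)/w_T$. Thus
\[
\tilde\alpha\,\dd\zeta=\min\{w_T,\,w_T\circ J_T\}\,\dd m_T
\qquad\text{on }\St_T\cup I(\St_T).
\]
The measure on the right is invariant under $J_T$. Hence, for bounded
measurable $H$,
\[
\int_{\St_T}(H\circ I)\,\tilde\alpha\,\dd\zeta
=\int_{I(\St_T)}H\,\tilde\alpha\,\dd\zeta .
\]
The countably many sets $\St_T$ partition $\St$, and so do their images under
$I$. Summing over $T$ gives
$\int(H\circ I)\,\tilde\alpha\,\dd\zeta=\int H\,\tilde\alpha\,\dd\zeta$.

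For measurable sets $E,E'$ of positions, take $H(\bs)=[\bq\in E]\,[\bq'\in E']$.
The identity says that, starting from $\nu$, an accepted move from $E$ to $E'$
is as likely as one from $E'$ to $E$. A rejected move does not change the
position, so rejections contribute equally in both directions. Therefore
$\int_E\kappa(\bq,E')\,\nu(\dd\bq)=\int_{E'}\kappa(\bq,E)\,\nu(\dd\bq)$, and
taking $E$ to be the whole space gives stationarity.
\end{proof}

\paragraph{Note on the ingredients.}
The splitting of $\St$ by visited sets is taken from~\cite{lazyhmc}. The proof
there uses (A1) to reduce to finite dimensional integrals over cylinder sets,
computes a Radon--Nikodym derivative, extends the formula to all measurable
sets, and then invokes the involutive MCMC theorem of~\cite{cusumano}. Using
$m_T$ replaces these four steps by the textbook fact that a product of
measure-preserving maps preserves the product measure. We did not assume that
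$l$ is PACAP or that $v\circ I=v$.

\medskip
\paragraph{Conclusion.}
Both theorems of~\cite{lazyhmc} have short proofs once the right object is held
fixed: a seed for smoothness, and a visited set for stationarity. The separate
propositions of~\cite{lazyhmc} about particular integrators and about lazy NUTS
are not revisited here, except that condition (A1) no longer has to be checked
in order to apply Theorem~\ref{thm:stationary}.

\appendix

\section{Generalizing Theorem~\ref{thm:smooth} to Recursive Programs}
\label{app:recursion}

Unbounded search lies outside the core calculus. In \cite[App.~B]{lazyhmc} it
is treated by hand, and an infinite dimensional analogue of $\omega$PAP spaces
is suggested for the general case. With germs, it is enough to adjust
Lemma~\ref{lem:germ}. The adjustment is the approximation relation familiar
from adequacy proofs in the tradition of Plotkin~\cite{plotkin}, with germs in
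place of terms.

Add a term $\mathtt{fix}\,e:\tau$ for $e:\tau\to\tau$, and use the call-by-name
semantics in pointed $\omega$-cpos. Thus $\sem\tyreal$ is the flat domain
$\RR_\bot$, the unit type is a point, products are cartesian, sums are lifted
disjoint unions, and functions are continuous. Constants are strict in every
argument, $\mathtt{case}$ is strict in its scrutinee, and $\mathtt{fix}$ takes
least fixed points. We regard a seed as a strict function
$\Addr_\bot\to\RR_\bot$.

\begin{proposition}
Let $f\colon\XX\to\RR_\bot$ be defined by a closed term of type
$(\Addr\to\tyreal)\to\tyreal$ in this calculus. Then the restriction of $f$ to
$D=\{x\mid f(x)\ne\bot\}$ is PACAP.
\end{proposition}
\begin{proof}
Define expressions and cells as before, and fix $x\in D$. Relate an element
$d\in\sem\tau$ to a germ $g$ of type $\tau$, written $d\triangleleft g$, as
follows:
\begin{center}
\begin{tabular}{ll}
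at $\tyreal$: & $d=\bot$, or $g$ is the germ of an expression and $g(x)=d$;\\
at $1$: & always;\\
at $\tau_1\times\tau_2$: & $\pi_1d\triangleleft\pi_1g$ and
  $\pi_2d\triangleleft\pi_2g$;\\
at $\sum_i\tau_i$: & $d=\bot$, or $d=\inj_i\,d'$ and $g=\inj_i\,g'$ with
  $d'\triangleleft g'$;\\
at $\tau_1\to\tau_2$: & $d(d')\triangleleft g(g')$ whenever
  $d'\triangleleft g'$.
\end{tabular}
\end{center}
For fixed $g$, the set $\{d\mid d\triangleleft g\}$ contains $\bot$ and is
closed under suprema of $\omega$-chains. This follows by induction on types:
chains in $\RR_\bot$ are eventually constant, suprema of pairs and functions
are pointwise, and at a sum type $g$ determines $i$ and $g'$.

We show by induction on typing that $\delta\triangleleft\gamma$ implies
$\sem e(\delta)\triangleleft\sem e(\gamma)$. If, on the left, a scrutinee or an
argument of a constant is $\bot$, then so is the result, and $\bot$ is related
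to every germ. Otherwise the cases are those of Lemma~\ref{lem:germ}, with the
left side recording the value at $x$ of each expression and test. For
$\mathtt{fix}\,e$, put $d=\sem e(\delta)$, $g=\sem e(\gamma)$ and
$g^*=\sem{\mathtt{fix}\,e}(\gamma)$. Then $d\triangleleft g$ and $g(g^*)=g^*$.
Starting from $\bot\triangleleft g^*$, we obtain $d^k(\bot)\triangleleft g^*$
for every $k$, and hence $\sup_k d^k(\bot)\triangleleft g^*$.

Finally $x\triangleleft\id$ at $\Addr\to\tyreal$, because $x(\bot)=\bot$ and
$x_a$ is the value at $x$ of the expression $y_a$. So $f(x)$ is related to the
germ of $f$. As $f(x)\ne\bot$, the conclusion of Lemma~\ref{lem:germ} holds at
$x$. The cell it provides lies in $D$, since expressions are total. Choosing
the first such cell for each $x\in D$, as in the proof of
Theorem~\ref{thm:smooth}, gives the required partition of $D$.
\end{proof}

\end{document}
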